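\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\col}{\operatorname{col}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}
\begin{frontmatter}
\title{A Short Convergence Proof for High-Gain Distributed Observers of Jointly
Observable Linear Systems over Fast-Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits a theorem of Wang and Guay on distributed state estimation
for jointly observable, possibly unstable, linear systems. The theorem states
that a distributed observer converges exponentially over a directed network
that is uniformly strongly connected on average, provided that the coupling
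gain is large and the switching is fast enough for that gain. We give a short,
self-contained proof that needs no averaging theory, no Lyapunov equation and
no spectral property of the Laplacian. It consists of one differential
inequality, summed over a group of agents that share a largest error. The proof
only requires that the edge weights be bounded and that every proper group of
agents receive, over long time intervals, a mean weight from outside that is
bounded away from zero. The average network need not exist. The thresholds on
the gain and the switching speed are shown to exist but are not computed. A
three-agent example shows that the switching threshold cannot, in general, be
independent of the gain.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In a sensor network, the output of a large system is divided among agents, and
often no single agent measures enough to recover the state. Distributed state
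estimation asks every agent to recover it nonetheless, by exchanging estimates
with its neighbours. The natural hypothesis is joint observability, which means
that the system is observable from all the measurements taken together. For
static strongly connected networks, solutions under this hypothesis were given
by \citet{wangmorse}, \citet{han} and \citet{kim}. In the design of
\citet{kim}, each agent runs a Luenberger observer for what it can see and
applies a high-gain consensus term along its unobservable subspace.

The work on time-varying networks can be grouped by what it restricts. A first
group keeps the network strongly connected at all times \citep{split}. A second
group allows disconnected graphs and restricts the system matrix, which is
neutrally stable in \citet{liuhuang} and commutes with the coupling matrices in
\citet{koo}. A third group changes the observer; for example, \citet{xu} let
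the agents use the full output matrix and the current topology. A fourth group
asks the network to switch quickly. Here \citet{wangguay} proved exponential
convergence for an arbitrary jointly observable system, over periodic networks
with a strongly connected union (their Theorem~1) and, more generally, over
networks that are uniformly strongly connected on average (their Theorem~2).

The proof of \citet{wangguay} rests on seven lemmas, which form three stages.
The first stage shows that the averaged system is Hurwitz. It uses a positive
left null vector of the Laplacian, a definiteness lemma of \citet{kim} and a
weighted Lyapunov function. The second stage transfers stability to the
switched system by averaging theory, through a near-identity change of
variables and a second Lyapunov function. The third stage restores the
observable errors by a converse Lyapunov theorem and input-to-state stability.
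One can shorten the text by quoting the static result \citep{kim,split}
together with an averaging theorem \citep{khalil,stilwell}, but the first two
stages then reappear in the proofs of the quoted results.

This paper replaces all three stages by one direct argument. We look at the
first moment at which the exponentially weighted error reaches a large multiple
of its initial size, and at the agents that then share a largest error vector.
None of them can see this vector, so joint observability leaves some agent
outside the group. The edges entering the group pull its error down, and so the
error must have been larger a moment earlier. Apart from the Kalman
decomposition that defines the observer, the argument uses only the boundedness
of a stable matrix exponential and the Bolzano--Weierstrass theorem. It yields
both theorems of \citet{wangguay} under a weaker hypothesis on the network,
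with any decay rate below that of the local observers. As in their proof, the
switching threshold depends on the gain, and we show that this dependence
cannot be removed.

The ingredients of the argument have earlier sources. Examining the indices at
which a maximum is attained is the classical way to use irreducibility
\citep{taussky}. The maximum principle for consensus with time-integrated
weights appears in \citet{moreau}, and sums over a group of extreme agents,
controlled by the weights across a cut, appear in \citet{hendrickx}. The
largest of the agents' Euclidean norms is a standard tool for distributed
linear equation solvers \citep{mou,shi}, and \citet{koo} use it for the
coupling term of the present observer. Rescaling time by the gain and arguing
by compactness is familiar from persistently excited systems \citep{chitour}.
Our contribution is to combine these ideas at a first exit time, where they
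apply to the whole error system at once.

Section~\ref{sec:problem} states the problem and compares the network
assumptions. Section~\ref{sec:main} contains the convergence proof.
Section~\ref{sec:example} gives the example on the switching threshold, and
Section~\ref{sec:conclusion} concludes.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the matrix
norm it induces, and $\Ker(\cdot)$ for the kernel of a matrix. For a stacked
vector $z=\col(z_1,\dots,z_N)$ with $z_i\in\R^n$, we set
$\|z\|_*=\max_i\|z_i\|$. The number of elements of a set $S$ is $|S|$.
Solutions of differential equations are locally absolutely continuous, and
relations involving derivatives hold almost everywhere.

\section{Problem Formulation and Assumptions}\label{sec:problem}
The agents in $\mathcal V=\{1,\dots,N\}$ observe the system
\begin{equation}\label{plant}
\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\mathcal V,
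\end{equation}
where $x\in\R^n$ and agent $i$ has access to $y_i$ only. Its observability
matrix is $\mathcal O_i=\col(C_i,C_iA,\dots,C_iA^{n-1})$.

The network is given by measurable weights $a_{ij}:[0,\infty)\to[0,\bar a]$,
where $\bar a$ is a constant and $a_{ii}=0$. A positive $a_{ij}$ represents an
edge from $j$ to $i$. This includes any switching among finitely many weighted
digraphs, and $a_{ij}\in\{0,1\}$ gives the plain sum over neighbours used by
\citet{wangguay}. A parameter $\epsilon>0$ sets the switching speed: the
weights in force at time $t$ are $a_{ij}(t/\epsilon)$. The goal is for each
agent's estimate $\hat x_i$ to converge exponentially to $x$.

The first three assumptions below are those of \citet{wangguay}.

\begin{ass}\label{ass:obs}
System \eqref{plant} is jointly observable, that is,
$\bigcap_{i\in\mathcal V}\Ker(\mathcal O_i)=\{0\}$.
\end{ass}

\begin{ass}\label{ass:per}
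The weights have period one. In each period, the network passes through fixed
digraphs $\mathcal G_1,\dots,\mathcal G_p$ and spends a positive time in each.
The union of these digraphs is strongly connected.
\end{ass}

\begin{ass}\label{ass:avg}
As $\ell\to\infty$, each mean $\ell^{-1}\int_t^{t+\ell}a_{ij}(\tau)\,d\tau$
converges to a constant $a_{ij}^{\rm av}$, uniformly in $t\ge0$. The digraph
with weights $a_{ij}^{\rm av}$ is strongly connected.
\end{ass}

\begin{rem}
Under Assumption~\ref{ass:per}, the choice $\epsilon=T$ gives the network of
period $T$. Assumption~\ref{ass:avg} is the condition called uniformly
connected on average in \citet[Assumption~3 and Remark~2]{wangguay}, written
for the entries of the Laplacian. As in their Lemma~6, connected means strongly
connected.
\end{rem}

Our proof uses less. For $S\subset\mathcal V$, let
$a_S(t)=\sum_{i\in S}\sum_{j\notin S}a_{ij}(t)$ be the total weight entering
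$S$.

\begin{ass}\label{ass:cut}
There are $\alpha>0$ and $\ell_0>0$ such that, for every nonempty proper subset
$S$ of $\mathcal V$, the mean of $a_S$ over every bounded interval in
$[0,\infty)$ of length at least $\ell_0$ is at least $\alpha$.
\end{ass}

\begin{lem}\label{lem:net}
Assumption~\ref{ass:per} implies Assumption~\ref{ass:avg}, and
Assumption~\ref{ass:avg} implies Assumption~\ref{ass:cut}.
\end{lem}
\begin{proof}
Under Assumption~\ref{ass:per}, the mean of $a_{ij}$ over an interval of length
$\ell$ is within $\bar a/\ell$ of $\int_0^1a_{ij}(\tau)\,d\tau$, which is
positive on every edge of the union graph. Under Assumption~\ref{ass:avg}, an
edge of the limit digraph enters each nonempty proper $S$, so the means of
$a_S$ converge uniformly to a positive number. Take $\alpha$ to be half the
least of these finitely many numbers, and take $\ell_0$ large.
\end{proof}

\medskip
We also recall the Kalman decomposition. Let the columns of $V_{ui}$ and
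$V_{oi}$ be orthonormal bases of $\Ker(\mathcal O_i)$ and of its orthogonal
complement; either basis may be empty. Set $A_{oi}=V_{oi}^TAV_{oi}$ and
$C_{oi}=C_iV_{oi}$. The pair $(C_{oi},A_{oi})$ is observable. Since
$\Ker(\mathcal O_i)$ is $A$-invariant and lies in $\Ker(C_i)$,
\begin{equation}\label{kalman}
V_{oi}^TA=A_{oi}V_{oi}^T,\qquad C_i=C_{oi}V_{oi}^T .
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Distributed Observer and Its Convergence}
The observer studied by \citet{wangguay} is
\begin{equation}\label{observer}
\dot{\hat x}_i=A\hat x_i+L_i(C_i\hat x_i-y_i)
+\gamma M_i\sum_{j=1}^Na_{ij}(t/\epsilon)(\hat x_j-\hat x_i).
\end{equation}
Here $\gamma>0$ is the coupling gain, $M_i=V_{ui}V_{ui}^T$ is the orthogonal
projection onto $\Ker(\mathcal O_i)$, and $L_i=V_{oi}L_{oi}$, where $L_{oi}$ is
any matrix that makes $F_i=A_{oi}+L_{oi}C_{oi}$ Hurwitz. The errors
$\tilde x_i=\hat x_i-x$ satisfy
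\begin{equation}\label{error}
\dot{\tilde x}_i=(A+L_iC_i)\tilde x_i
+\gamma M_i\sum_{j=1}^Na_{ij}(t/\epsilon)(\tilde x_j-\tilde x_i).
\end{equation}
By \eqref{kalman} and $V_{oi}^TM_i=0$, their observable parts satisfy
\begin{equation}\label{local}
\frac{d}{dt}\,V_{oi}^T\tilde x_i=F_i\,V_{oi}^T\tilde x_i .
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:obs} and~\ref{ass:cut} hold, and let $\mu>0$ be such
that every $F_i+\mu I$ is Hurwitz. Then there is $K\ge1$ such that, whenever
$\gamma\ge K$ and $0<\gamma\epsilon\le1/K$, every solution of \eqref{error}
satisfies
\begin{equation}\label{decay}
\|\tilde x(t)\|_*\le Ke^{-\mu(t-t_0)}\|\tilde x(t_0)\|_*,\qquad t\ge t_0\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Set $z(s)=e^{\mu s/\gamma}\tilde x(s/\gamma)$ and $B_i=A+L_iC_i+\mu I$. Then
\eqref{error} becomes
\begin{equation}\label{scaled}
\dot z_i=\frac1\gamma B_iz_i
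+M_i\sum_{j=1}^Na_{ij}\Big(\frac{s}{\gamma\epsilon}\Big)(z_j-z_i),
\end{equation}
and \eqref{decay} says that $\|z(s)\|_*\le K\|z(r)\|_*$ for $s\ge r\ge0$. Fix
$c\ge1$ with $c\ge\|B_i\|+2N\bar a$ and $c\ge\|e^{(F_i+\mu I)t}\|$ for all $i$
and all $t\ge0$. For every $\gamma\ge1$ and $\epsilon>0$, \eqref{scaled} and
\eqref{local} give
\begin{equation}\label{bounds}
\|\dot z(s)\|_*\le c\|z(s)\|_*,\qquad
\|V_{oi}^Tz_i(s)\|\le c\|z(r)\|_*,\qquad s\ge r\ge0 .
\end{equation}

\emph{The first exit.} Suppose that the theorem fails for each $K=k=2,3,\dots$.
By linearity, there are then $\gamma_k\ge k$, $\epsilon_k\le1/(k\gamma_k)$, a
corresponding solution $z^k$ of \eqref{scaled} and a time $r_k\ge0$ such that
$\|z^k\|_*$ equals $1/k$ at $r_k$ and later exceeds $1$. Let $s_k$ be the first
time after $r_k$ at which $\|z^k\|_*=1$. On $[r_k,s_k]$ we have
$\|z^k\|_*\le1$ and $\|\dot z^k\|_*\le c$, so $s_k-r_k\ge1/(2c)$. Pass to a
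subsequence along which $z^k(s_k)$ converges to some $w=\col(w_1,\dots,w_N)$.
Then $\|w\|_*=1$. Also $w_i\in\Ker(\mathcal O_i)$ for every $i$, because
$\|V_{oi}^Tz_i^k(s_k)\|\le c/k$ by \eqref{bounds}.

\emph{The group with a largest error.} Let $v$ be one of the vectors $w_i$ of
norm one, and let $S=\{i:w_i=v\}$. For $i\in S$ we have
$v\in\Ker(\mathcal O_i)$, and hence $v^TM_i=v^T$. In particular,
$S\ne\mathcal V$ by Assumption~\ref{ass:obs}. For $j\notin S$ we have
$0<\|w_j-v\|^2\le2(1-v^Tw_j)$, so
\[
\beta=\min_{j\notin S}\,(1-v^Tw_j)>0 .
\]

\emph{The moment before the exit.} Let
$h=\min\{1/(2c),\,\alpha\beta/(6Nc^2)\}$. Take $k$ so large that
$kh\ge\max\{1,\ell_0\}$ and $\|z^k(s_k)-w\|_*\le ch$. The interval
$[s_k-h,s_k]$ lies in $[r_k,s_k]$, and $\|z^k-w\|_*\le2ch$ on it. Write
$a_{ij}^k(s)=a_{ij}(s/(\gamma_k\epsilon_k))$. On this interval, for $i\in S$,
\begin{align}
v^T\dot z_i^k
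&=\frac1{\gamma_k}v^TB_iz_i^k+\sum_{j=1}^Na_{ij}^k\,v^T(z_j^k-z_i^k)\nonumber\\
&\le ch+\sum_{j=1}^Na_{ij}^k\,(v^Tw_j-1+4ch)
\;\le\;3c^2h-\beta\sum_{j\notin S}a_{ij}^k .\label{key}
\end{align}
The mean of $\sum_{i\in S}\sum_{j\notin S}a_{ij}^k$ over $[s_k-h,s_k]$ is the
mean of $a_S$ over an interval of length
$h/(\gamma_k\epsilon_k)\ge kh\ge\ell_0$. By Assumption~\ref{ass:cut}, it is at
least $\alpha$. Sum \eqref{key} over $i\in S$, integrate, and use
$v^Tz_i^k(s_k-h)\le1$ to obtain
\[
\sum_{i\in S}v^Tz_i^k(s_k)\le|S|+3Nc^2h^2-\alpha\beta h
\le|S|-\tfrac12\alpha\beta h .
\]
As $k\to\infty$, the left side tends to $\sum_{i\in S}v^Tw_i=|S|$, while $h$ is
fixed. This is a contradiction.
\end{proof}

\subsection{Periodic Networks and Networks Connected on Average}
Parts 1 and 2 of the next result are Theorems~1 and~2 of \citet{wangguay}. The
switching threshold is chosen after the gain, as it is in their proofs.

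\begin{thm}\label{thm:wg}
Consider \eqref{plant} and \eqref{observer} under Assumption~\ref{ass:obs}.
\begin{enumerate}
\item If Assumption~\ref{ass:per} holds, there is $\bar\gamma_0>0$ with the
following property. For each $\gamma\ge\bar\gamma_0$ there is $\bar T_0>0$ such
that, for every period $T=\epsilon\in(0,\bar T_0)$, all the errors
$\hat x_i-x$ tend to zero exponentially from every initial condition.
\item If Assumption~\ref{ass:avg} holds, there is $\bar\gamma_0>0$ with the
following property. For each $\gamma\ge\bar\gamma_0$ there is $\epsilon^*>0$
such that, for every $\epsilon\in(0,\epsilon^*)$, all the errors $\hat x_i-x$
tend to zero exponentially from every initial condition.
\end{enumerate}
\end{thm}
\begin{proof}
In both cases Assumption~\ref{ass:cut} holds by Lemma~\ref{lem:net}. Since the
$F_i$ are Hurwitz, Theorem~\ref{thm:main} applies with a small $\mu>0$. Take
$\bar\gamma_0=K$ and $\bar T_0=\epsilon^*=1/(K\gamma)$.
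\end{proof}

\begin{rem}
Any rate $\mu>0$ can be obtained in \eqref{decay} by placing the eigenvalues of
the $F_i$, and the factor $K$ does not grow with $\gamma$. On the other hand,
the proof does not compute $K$. The two theorems of \citet{wangguay} also
assert only that thresholds exist, but the proof of their Lemma~4 provides a
formula for a sufficient gain, which our argument does not reproduce.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} also covers jointly strongly connected switching with a
dwell time, whether or not an average exists. Suppose that the network switches
among finitely many digraphs with dwell time $\tau_D>0$ and least positive
weight $a_0$. Suppose also that some of the switching instants divide
$[0,\infty)$ into windows of length at most $W$, each with a strongly connected
union graph. For nonempty proper $S$, each window contributes at least
$a_0\tau_D$ to the integral of $a_S$. An interval of length $\ell\ge4W$
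contains at least $\ell/W-2\ge\ell/(2W)$ whole windows. Hence
Assumption~\ref{ass:cut} holds with $\ell_0=4W$ and $\alpha=a_0\tau_D/(2W)$.
\end{rem}

\section{Numerical Example}\label{sec:example}
The statement of Theorem~1 in \citet{wangguay} introduces $\bar\gamma_0$ and
$\bar T_0$ together, so it could be read as giving a single $\bar T_0$ for all
$\gamma\ge\bar\gamma_0$. The following example shows that this reading is
false, and that the order of the quantifiers in Theorem~\ref{thm:wg} is
necessary. It agrees with the remark of \citet{koo} that, over jointly strongly
connected networks, a higher gain alone need not deliver a prescribed decay
rate.

Take $n=1$, $N=3$, $A=1$, $C_1=1$ and $C_2=C_3=0$. Then $M_1=0$, $M_2=M_3=1$
and $L_2=L_3=0$, and we choose $L_1=-2$. The network has period $T$ and unit
weights. It spends time $T/3$ in each of the digraphs with edge sets
\[
\mathcal E_1=\{1\to2,\ 2\to1\},\qquad
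\mathcal E_2=\{3\to2\},\qquad
\mathcal E_3=\{2\to3\},
\]
in this order. Assumptions~\ref{ass:obs} and~\ref{ass:per} hold, with
$\epsilon=T$.

Let $\tilde x(0)=\col(0,0,1)$, so that $\tilde x_1\equiv0$. Put
$\xi_i=e^{-t}\tilde x_i$ and $q=e^{-\gamma T/3}$. Each of the three phases
changes one variable:
\[
\xi_2\mapsto q\xi_2,\qquad
\xi_2\mapsto q\xi_2+(1-q)\xi_3,\qquad
\xi_3\mapsto q\xi_3+(1-q)\xi_2 .
\]
Thus $\xi_2$ and $\xi_3$ stay nonnegative, and one period multiplies $\xi_3$ by
at least $q+(1-q)^2\ge1-q$. It follows that
\[
\tilde x_3(mT)\ge\big[e^T(1-e^{-\gamma T/3})\big]^m,\qquad m=0,1,2,\dots
\]
For every fixed $T>0$, the bracket exceeds one once $\gamma$ is large, and the
error diverges. For instance, with $T=0.1$ and $\gamma=150$ the bracket exceeds
$1.09$. At such a gain, agent~2 overwrites what it has learned from agent~1
before it can pass it to agent~3. The bound on $\gamma\epsilon$ in
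Theorem~\ref{thm:main} prevents this.

\section{Conclusion}\label{sec:conclusion}
The convergence theorems of \citet{wangguay} for jointly observable linear
systems follow from one inequality at a first exit time. The argument needs
bounded weights, a uniformly positive mean weight into every proper group of
agents, a large coupling gain, and switching that is fast relative to that
gain. It does not need periodicity or an average network. The example shows
that the dependence of the switching threshold on the gain is a property of the
observer itself.

\begin{thebibliography}{99}

\bibitem[Chitour and Sigalotti(2010)]{chitour}
Chitour, Y., Sigalotti, M. (2010). On the stabilization of persistently excited
linear systems. \emph{SIAM Journal on Control and Optimization}, 48,
4032--4055.

\bibitem[Han et~al.(2019)]{han}
Han, W., Trentelman, H.L., Wang, Z., Shen, Y. (2019). A simple approach to
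distributed observer design for linear systems. \emph{IEEE Transactions on
Automatic Control}, 64, 329--336.

\bibitem[Hendrickx and Tsitsiklis(2013)]{hendrickx}
Hendrickx, J.M., Tsitsiklis, J.N. (2013). Convergence of type-symmetric and
cut-balanced consensus seeking systems. \emph{IEEE Transactions on Automatic
Control}, 58, 214--218. Extended version: arXiv:1102.2361.

\bibitem[Khalil(2002)]{khalil}
Khalil, H.K. (2002). \emph{Nonlinear Systems}, 3rd edition. Prentice Hall.

\bibitem[Kim et~al.(2020)]{kim}
Kim, T., Lee, C., Shim, H. (2020). Completely decentralized design of
distributed observer for linear systems. \emph{IEEE Transactions on Automatic
Control}, 65, 4664--4678.

\bibitem[Koo et~al.(2026)]{koo}
Koo, S., Lee, J.G., Shim, H. (2026). On stability of a distributed observer
over switching networks: The case of commutative coupling. arXiv:2609.26065.

\bibitem[Liu and Huang(2022)]{liuhuang}
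Liu, T., Huang, J. (2022). Distributed exponential state estimation of linear
systems over jointly connected switching networks. arXiv:2205.00218.

\bibitem[Moreau(2004)]{moreau}
Moreau, L. (2004). Stability of continuous-time distributed consensus
algorithms. arXiv:math/0409010.

\bibitem[Mou et~al.(2015)]{mou}
Mou, S., Liu, J., Morse, A.S. (2015). A distributed algorithm for solving a
linear algebraic equation. \emph{IEEE Transactions on Automatic Control}, 60,
2863--2878. arXiv:1503.00808.

\bibitem[Shi et~al.(2017)]{shi}
Shi, G., Anderson, B.D.O., Helmke, U. (2017). Network flows that solve linear
equations. \emph{IEEE Transactions on Automatic Control}, 62, 2659--2674.
arXiv:1510.05176.

\bibitem[Stilwell et~al.(2006)]{stilwell}
Stilwell, D.J., Bollt, E.M., Roberson, D.G. (2006). Sufficient conditions for
fast switching synchronization in time-varying network topologies. \emph{SIAM
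Journal on Applied Dynamical Systems}, 5, 140--156.

\bibitem[Taussky(1949)]{taussky}
Taussky, O. (1949). A recurring theorem on determinants. \emph{American
Mathematical Monthly}, 56, 672--676.

\bibitem[Wang et~al.(2022)]{split}
Wang, L., Liu, J., Anderson, B.D.O., Morse, A.S. (2022). Split-spectrum based
distributed state estimation for linear systems. arXiv:2210.01232.

\bibitem[Wang and Morse(2018)]{wangmorse}
Wang, L., Morse, A.S. (2018). A distributed observer for a time-invariant
linear system. \emph{IEEE Transactions on Automatic Control}, 63, 2123--2130.

\bibitem[Wang and Guay(2023)]{wangguay}
Wang, S., Guay, M. (2023). Distributed state estimation for jointly observable
linear systems over time-varying networks. arXiv:2302.12161.

\bibitem[Xu et~al.(2024)]{xu}
Xu, H., Liu, S., Wang, B., Wang, J. (2024). Distributed observer design over
directed switching topologies. arXiv:2402.07727.

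\end{thebibliography}
\end{document}
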